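# Causal Inference under Shared-State Interference When the State Never Forgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average ratings, popularity counts and recommenders retrained on all past data are shared states that never forget. They violate the mixing conditions on which inference under shared-state interference has relied. We determine how many units are needed to estimate long-run global treatment effects in this setting, optimizing over all adaptive designs and all estimators. For a stable and sufficiently smooth system, error $\varepsilon$ requires $\varepsilon^{-2}e^{\tau}$ units, where $\tau$ is the time an associated control system needs to pass near the equilibrium of every arm. In the worst case, comparing $K$ treatments with a control requires $\varepsilon^{-2-K/\beta}$ units, where $\beta\ge1/2$ is the product of the smoothness and the stability rate. The costs of the arms therefore multiply. This bound is attained by a deterministic design and an estimator that never sees the state, while Bernoulli and switchback designs are inconsistent. The $\sqrt T$ rate returns when covariates allow the experimenter to steer the state.

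## 1 Introduction

Many of the signals that connect a platform's users are averages over its entire history. A shopper sees the mean of all earlier ratings. A listener sees each song's share of all earlier plays. A viewer is served by a model fitted to all earlier interactions. In each case, treating one user changes the signal for everyone who comes later.

Hays and Raghavan (2025) call this pattern *shared-state interference* and list recommenders and popularity information among its main instances. They obtain $\sqrt T$ inference when the data form a time-homogeneous Markov chain that is either geometrically ergodic and reversible, or $m$-dependent. Their result for the global average treatment effect (GATE) requires $m$-dependence.

The three signals above satisfy neither condition. Unit $t$ moves an all-time average by about $1/t$, and the first half of any experiment still carries half the weight at its end. This creates a conflict that mixing rules out. Data collected under one arm make that arm's estimate more precise, but they also make the state harder to move to the next arm's equilibrium.

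**Our contributions.** We quantify this conflict up to constant factors. Section 2 defines the model. The state is a running average, possibly infinite-dimensional. Responses have smoothness $s$, the system has stability rate $\lambda$, and $\beta=s\lambda$.

Section 3 reduces the statistical problem to a deterministic control problem. For given state dynamics with $\beta\ge1/2$, the number of units needed is $\varepsilon^{-2}e^{\tau}$. Here $\tau$ is the duration of the fastest tour passing within $\varepsilon^{1/s}$ of every arm's equilibrium.

Section 4 treats unknown dynamics. With $K$ treatments and equilibria at most $\delta$ apart, the minimax sample size is of order
$$\varepsilon^{-\max\{2,\,1/\beta\}}\left(1+\delta^s/\varepsilon\right)^{K/\beta}.$$
For example, with $s=2$, $\lambda=1/2$ and fixed $\delta>0$, the best error from $T$ units is $T^{-1/3}$ for an A/B test and $T^{-1/4}$ for an A/B/C test. The lower bound allows adaptive designs that observe the state and know its dynamics. The upper bound uses outcomes alone.

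Section 5 gives a way around this barrier. If treatment pushes the state in different directions for different units, targeted assignment restores the $\sqrt T$ rate. The machine learning model used for targeting needs only constant accuracy.

### 1.1 Related work

**Markovian interference.** Glynn et al. (2020), Farias et al. (2022), Hu and Wager (2022) and Mehrabi and Wager (2024) study ergodic or geometrically mixing systems. Bojinov et al. (2023) and Hu (2026) assume finite carryover. Leung (2022) derives rate-optimal designs when interference decays polynomially with distance. In our model, the total influence of units more than $r$ steps back remains of constant order for every fixed $r$, so these results do not apply.

**Feedback through accumulated data.** Si (2023), Brennan et al. (2025) and Li et al. (2025) study the bias that arises when experimental arms share training data. One remedy is to give each arm its own copy of the state (Salganik et al., 2006; Meng et al., 2026). Another is to perturb the market variable shown to each unit (Wager and Xu, 2021). We consider one state that can be influenced only through treatments. Shah et al. (2018) and Agarwal and Brown (2022) study regret under related dynamics. We know of no earlier minimax theory for global effects in this setting.

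**Techniques.** We use the ODE method of stochastic approximation (Benaïm, 1999; Benaïm et al., 2005), Carleman (1932) linearization, and Blackwell's (1956) approachability strategy. Our estimator is a constrained form of the Shanks (1955) transformation. It is closely related to regularized nonlinear acceleration (Scieur et al., 2016) and to the adaptive filters of Juditsky and Nemirovski (2009). Hohnhold et al. (2015) extrapolate long-run effects from a parametric learning curve.

## 2 Modeling Shared States That Never Forget

### 2.1 Setting

**Notation.** We write $|\cdot|$ for the norm of a real separable Hilbert space, and $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on the parameters $(K,p,s,\lambda,L)$ introduced below.

**Model.** Units $t=1,2,\dots$ arrive with iid covariates $X_t$, and each receives an arm $D_t\in\{0,\dots,K\}$, where $K\ge1$. The state $H_t$ lies in a closed convex subset $\mathcal H$ of the unit ball. Unit $t$ produces an outcome $Y_t\in[0,1]$ and a contribution $Z_t\in\mathcal H$. Given the past, $X_t$ and $D_t$, the law of $(Y_t,Z_t)$ depends only on $(D_t,X_t,H_t)$. Starting from a fixed $H_1$,
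$$H_{t+1}=\frac{H_1+Z_1+\dots+Z_t}{t+1}=H_t+\frac{Z_t-H_t}{t+1}.$$
The *dynamics* of a system consist of $\mathcal H$, $H_1$, the covariate law and the conditional law of $Z_t$. Let $E$ be the closed linear span of $\mathcal H-\mathcal H$.

A *rule* $\pi$ maps covariates to a distribution over arms. A *design* chooses a rule $\pi_t$ for each unit as a function of $\mathcal F_t$, which contains the data before time $t$ and any external randomization. Define
$$g(d,x,h)=\mathbb E[Z_t\mid D_t=d,X_t=x,H_t=h],$$
$$g_\pi(h)=\mathbb E\sum_d\pi(d\mid X)\,g(d,X,h),\qquad b_\pi(h)=g_\pi(h)-h.$$
We write $g_d,b_d$ for the rule that always assigns $d$, and $f_d(h)$ for the mean outcome under that rule in state $h$.

**Assumption 2.1 (Stability).** There are $\lambda\in(0,1]$ and $L\ge2$ such that, for all rules $\pi$ and all $h,h'\in\mathcal H$,
$$\langle b_\pi(h)-b_\pi(h'),h-h'\rangle\le-\lambda|h-h'|^2,\qquad |b_\pi(h)-b_\pi(h')|\le L|h-h'|.$$

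This holds whenever each $g_\pi$ is $(1-\lambda)$-Lipschitz. For $0<\gamma\le\lambda/L^2$, the map $h\mapsto h+\gamma b_d(h)$ sends $\mathcal H$ into itself and contracts by the factor $(1-\gamma\lambda)^{1/2}$. Each arm therefore has a unique *equilibrium* $h_d=g_d(h_d)$.

**Assumption 2.2 (Smooth, low-dimensional feedback).** Let $s>1$ and $k=\lceil s\rceil-1$. For each arm $d$, the function $f_d$ is $L$-Lipschitz. There are also $j$-linear maps $F_j,G_j$ of norm at most $L$ such that, whenever $h_d+a\in\mathcal H$,
$$\Big|f_d(h_d+a)-f_d(h_d)-\sum_{j=1}^kF_j[a,\dots,a]\Big|\le L|a|^s,$$
$$\Big|g_d(h_d+a)-h_d-\sum_{j=1}^kG_j[a,\dots,a]\Big|\le L|a|^s.$$
The maps $G_1,\dots,G_k$ take values in a common subspace of dimension at most $p$.

Throughout, $\beta=s\lambda$.

**Estimand.** If every unit receives arm $d$, then $T^{-1}\sum_{t\le T}\mathbb EY_t\to\mu_d:=f_d(h_d)$; this follows from (A.1) below. Our estimands are the long-run GATEs
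$$\psi_d^*=\mu_d-\mu_0,\qquad d=1,\dots,K.$$
The *risk* of a design and estimator is $\mathbb E\max_d|\hat\psi_d-\psi_d^*|$. For a class $\mathcal P$ of systems, $N(\varepsilon;\mathcal P)$ is the least $T$ for which some design and estimator on $T$ units have risk at most $\varepsilon$ throughout $\mathcal P$.

**Examples.** If $Z_t$ is a rating or the indicator vector of a chosen item, then $H_t$ is an average rating or a vector of market shares. This includes stable generalized Pólya urns (Hill et al., 1980), and $p$ is the dimension of the state.

For a retrained recommender, let $Z_t$ be unit $t$'s loss function, viewed in a Sobolev space. Then $H_t$ is the empirical risk. Suppose units respond only to its minimizer in $\mathbb R^{p'}$, and that the minimizer and the responses are smooth. The $G_j$ then take values in the span of the partial derivatives of the mean contribution, so one can take $p=\binom{p'+k}{k}-1$. Assumption 2.1 follows from a contraction condition of the kind used in performative prediction (Perdomo et al., 2020).

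## 3 Sample Size as a Control Problem

In logarithmic time $u=\log t$, the state approximately follows a differential equation. A *control* is a measurable family of rules $\pi(u)$. Its *paths* are the solutions of
$$h'(u)=b_{\pi(u)}(h(u)).$$
Paths exist and remain in $\mathcal H$, by Picard iteration of the convex combination $e^{-u}h(0)+\int_0^ue^{v-u}g_{\pi(v)}(h(v))\,dv$. By Assumption 2.1, two paths of the same control satisfy
$$|h(u)-\tilde h(u)|\le e^{-\lambda u}|h(0)-\tilde h(0)|.\tag{3.1}$$
Define the *tour time*
$$\tau(\eta)=\inf\{U\ge0:\ \text{some path on }[0,U]\text{ comes within }\eta\text{ of each of }h_0,\dots,h_K\}.$$

A plain average of outcomes generally has bias proportional to the state's distance from equilibrium. Our estimator reduces this to the $s$-th power of that distance. Set
$$M=\binom{p+1+k}{k}-1,\qquad W=2^{2M+1},\qquad \Lambda=\Big(\frac{1+2^{-\lambda}}{1-2^{-\lambda}}\Big)^M.$$

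> **Algorithm 1: Extrapolation for arm $d$ from time $n$**
>
> 1. Assign arm $d$ to all units $n\le t<Wn$.
> 2. For $j=0,\dots,2M$, let $y_j$ be the mean of $Y_t$ over $2^jn\le t<2^{j+1}n$.
> 3. Return the value $\hat\mu_d$ of $\mu$ in a solution of the linear program
> $$\min_{\mu,\,q_0,\dots,q_M}\ \max_{0\le i\le M}\Big|\sum_{j=0}^Mq_jy_{i+j}-\mu\Big|\quad\text{subject to}\quad\sum_jq_j=1,\quad\sum_j|q_j|\le\Lambda.$$

**Theorem 3.1.** *Suppose $\beta\ge1/2$. Fix the dynamics of any system satisfying Assumptions 2.1 and 2.2, and let $\mathcal P$ contain all systems with these dynamics that satisfy the assumptions. Then, for all $\varepsilon\in(0,1]$,*
$$N(c\varepsilon;\mathcal P)\ \ge\ \varepsilon^{-2}e^{\tau(\varepsilon^{1/s})}\qquad\text{and}\qquad N(C\varepsilon;\mathcal P)\ \le\ C\varepsilon^{-2}e^{\tau(\varepsilon^{1/s})}.$$

The proof is in Appendix A. For the lower bound, a change of size $\varepsilon$ in $\mu_d$ can be hidden within distance about $\varepsilon^{1/s}$ of $h_d$. Visits to that region before time about $\varepsilon^{-2}$ cannot detect the change. After that time, random fluctuations of the state are too small to help, so the design must carry out a tour. A tour of logarithmic duration $\tau$ multiplies the sample size by $e^\tau$. For the upper bound, we follow a near-optimal tour and run Algorithm 1 at each stop.

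**Applying the theorem.** The design in Theorem 3.1 uses the dynamics. The next two sections remove this requirement in two opposite cases: the worst case, and the case where the state can be steered.

## 4 Inference on Global Effects with Unknown Dynamics

### 4.1 Model, design and estimator

For $\delta\in[0,1]$, let $\mathcal P_\delta$ contain all systems that satisfy Assumptions 2.1 and 2.2 and have $\max_{d,d'}|h_d-h_{d'}|\le\delta$. Given a target error $\varepsilon$, put
$$n_0=\lceil\varepsilon^{-\max\{2,1/\beta\}}\rceil,\qquad R=\lceil(1+\delta\varepsilon^{-1/s})^{1/\lambda}\rceil,\qquad n_{d+1}=RWn_d.\tag{4.1}$$
Assign arm $0$ before time $Wn_0$, and arm $d\ge1$ during $[Wn_{d-1},Wn_d)$. Compute $\hat\mu_d$ by Algorithm 1 from time $n_d$, and report $\hat\psi_d=\hat\mu_d-\hat\mu_0$.

### 4.2 Estimation and inference

**Theorem 4.1.** *Suppose $p\ge p_0:=\min\{K,2\}+\mathbf 1\{\beta<1/2\}$. For all $\delta\in[0,1]$ and $\varepsilon\in(0,c]$,*
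$$N(\varepsilon;\mathcal P_\delta)\ \asymp\ \Phi(\varepsilon):=\varepsilon^{-\max\{2,\,1/\beta\}}\Big(1+\frac{\delta^s}{\varepsilon}\Big)^{K/\beta}.$$
*For every $p$, the design (4.1) uses at most $C\Phi(\varepsilon)$ units and has risk at most $C\varepsilon$, without observing states, contributions or covariates. The lower bound holds even if the dynamics are known.*

For one treatment and fixed $\delta>0$, the minimax risk from $T$ units is therefore of order
$$T^{-\beta/(2\beta+1)}\quad\text{if }\beta\ge1/2,\qquad\qquad T^{-\beta/2}\quad\text{if }\beta<1/2.$$
In the first case, our design gives the control arm only about $T^{2\beta/(2\beta+1)}$ units. If $\delta$ may vary with $T$, the rate $T^{-1/2}$ is attainable exactly when $\beta\ge1/2$ and $\delta=O(T^{-1/(2s)})$. By Markov's inequality, the intervals $\hat\psi_d\pm C\varepsilon/\alpha$ have simultaneous coverage at least $1-\alpha$ in finite samples.

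Observing the state cannot improve the minimax rate. It does remove the need to know $\lambda$ and $\delta$, because the experimenter can wait until the state has nearly stopped moving.

**Proposition 4.2.** *Suppose the state is observed and a lower bound $\underline\lambda\in(0,\lambda]$ is known. Run the arms in order. For each arm, let $t_0$ be the later of its starting time and $\lceil\varepsilon^{-2}\rceil$, and find the first $t\in\{t_0,2t_0,4t_0,\dots\}$ with*
$$|H_{2t}-H_t|\le\varepsilon^{1/s}.$$
*Run Algorithm 1 from time $2t$, with $\underline\lambda$ in place of $\lambda$, and then move to the next arm. This procedure has risk at most $C\varepsilon$ and uses $O_P(\Phi(\varepsilon))$ units as $\varepsilon\to0$. The constants may also depend on $\underline\lambda$.*

### 4.3 Comparison with standard designs

Ordinary experiments keep the arms roughly balanced over time, which prevents consistent estimation.

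**Proposition 4.3.** *Let $K=1$ and $\alpha,\zeta,\delta\in(0,1]$. Suppose that, under every system in $\mathcal P_\delta$, a design has probability at least $\alpha$ of satisfying $\sum_{i\le t}D_i\le(1-\zeta)t$ for all $t\le T$. Then every estimator has worst-case risk at least $c\alpha^2(\zeta\delta)^s$, for every $T$.*

The hypothesis holds for iid assignment with propensity scores at most $1-2\zeta$. It also holds for switchbacks with blocks of any common length, each treated independently with probability at most $1-2\zeta$. Indeed, a random walk with positive drift stays nonnegative forever with positive probability. In these settings no regression adjustment can recover the GATE uniformly over $\mathcal P_\delta$.

The gain from smoothness in Theorem 4.1 depends on the feedback being low-dimensional.

**Proposition 4.4.** *Let $K=1$, $\lambda<1$, $T\ge2$ and $p=\lceil4\log T\rceil$. There are two systems in $\mathcal P_1$ with affine $f_d$ and $g_d$ such that every design and estimator has risk at least $(\lambda/8)\,T^{-4\log(1/(1-\lambda))}$ on one of them.*

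For $\lambda=0.05$, this exponent is below $0.21$ for every $s$. In any fixed dimension, the exponent in Theorem 4.1 tends to $1/2$ as $s\to\infty$.

## 5 Steering the State with Machine Learning

### 5.1 Model and design

Holding an arm brings the state to its equilibrium slowly, because the drift vanishes there. Targeted assignment can keep the drift away from zero.

**Assumption 5.1 (Steering rules).** For some $\kappa\in(0,1]$, the experimenter has a measurable family of rules $\pi_{d,v}$, indexed by arms $d$ and unit vectors $v\in E$, such that
$$\langle b_{\pi_{d,v}}(h),v\rangle\ge\kappa\qquad\text{whenever }|h-h_d|\le\kappa.$$

To obtain such rules, define the heterogeneity margin
$$\Gamma=\min_d\inf_{v}\ \mathbb E\max_{d'}\,\langle g(d',X,h_d)-g(d,X,h_d),v\rangle.$$
For a scalar state and $K=1$, we have $\Gamma>0$ exactly when the conditional treatment effect on $Z_t$ takes both signs at each equilibrium. Suppose $\Gamma>0$ and that predictors $\hat g_d$ satisfy
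$$\mathbb E\max_{d'}|\hat g_d(d',X)-g(d',X,h_d)|\le\Gamma/4.$$
The rule that maximizes $\langle\hat g_d(d',x),v\rangle$ over $d'$ then has $\langle b_\pi(h_d),v\rangle\ge\Gamma/2$. So Assumption 5.1 holds with $\kappa=\Gamma/(2L+2)$. The predictors need not be consistent.

For each arm, our design alternates between measuring the drift and steering the state a step in the measured direction. It then holds the arm and averages the outcomes. Appendix C gives the schedule.

### 5.2 Estimation and inference

**Theorem 5.2.** *Suppose Assumptions 2.1 and 5.1 hold, each $f_d$ is $L$-Lipschitz, and the state is observed. There are a design and an estimator, depending only on $T$, $(K,\lambda,L,\kappa)$ and the steering rules, with risk at most $CT^{-1/2}$. The constant depends only on $(K,\lambda,L,\kappa)$.*

No further smoothness is needed. By contrast, a treatment that pushes a scalar state in the same direction for everyone rules out the $\sqrt T$ rate.

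**Corollary 5.3.** *In Theorem 3.1, let $K=1$, $\mathcal H\subset\mathbb R$ and $h_0<h_1$. Suppose $g(0,x,h)\le g(1,x,h)$ for all $x,h$, and put $\lambda_d=-b_d'(h_d)$. Then, with constants depending on the dynamics,*
$$N(\varepsilon;\mathcal P)\asymp\varepsilon^{-2-1/(s\max\{\lambda_0,\lambda_1\})}\qquad\text{as }\varepsilon\to0.$$

## 6 Discussion

When a shared state never forgets, the cost of estimating a global effect is governed by how quickly treatments can move the state between equilibria. For $\beta\ge1/2$, the loss comes entirely from sharing: with a separate state for each arm, Lemmas A.1 and A.2 give the $\sqrt T$ rate.

Our results assume stationary arrivals and one stable equilibrium per arm, so they exclude lock-in. They require $s$ and $p$ to be known. The constants for Algorithm 1 grow rapidly with $M$, and we have not studied its numerical performance. It remains open whether one design can attain the bound of Theorem 3.1 for every system without knowing the dynamics.

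## References

Agarwal, A. and Brown, W. (2022). Diversified recommendations for agents with adaptive preferences. *NeurIPS*.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.

Benaïm, M., Hofbauer, J. and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*

Bojinov, I., Simchi-Levi, D. and Zhao, J. (2023). Design and analysis of switchback experiments. *Management Science*.

Brennan, J. et al. (2025). Reducing symbiosis bias through better A/B tests of recommendation algorithms. *WWW*.

Carleman, T. (1932). Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires. *Acta Math.*

Farias, V., Li, A., Peng, T. and Zheng, A. (2022). Markovian interference in experiments. *NeurIPS*.

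Glynn, P., Johari, R. and Rasouli, M. (2020). Adaptive experimental design with temporal interference. *NeurIPS*.

Hays, C. and Raghavan, M. (2025). Double machine learning for causal inference under shared-state interference. arXiv:2504.08836.

Hill, B., Lane, D. and Sudderth, W. (1980). A strong law for some generalized urn processes. *Ann. Probab.*

Hohnhold, H., O'Brien, D. and Tang, D. (2015). Focusing on the long-term: It's good for users and business. *KDD*.

Hu, Y. (2026). Spectral design of random-duration switchbacks. arXiv:2609.13698.

Hu, Y. and Wager, S. (2022). Switchback experiments under geometric mixing. arXiv:2209.00197.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I. *Appl. Comput. Harmon. Anal.*

Leung, M. (2022). Rate-optimal cluster-randomized designs for spatial interference. *Ann. Statist.*

Li, S., Wang, C. and Wang, J. (2025). Choosing the better bandit algorithm under data sharing. Preprint.

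Mehrabi, M. and Wager, S. (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.

Meng, H., Chen, N. and Gao, X. (2026). Design experiments to compare multi-armed bandit algorithms. arXiv:2603.05919.

Perdomo, J., Zrnic, T., Mendler-Dünner, C. and Hardt, M. (2020). Performative prediction. *ICML*.

Salganik, M., Dodds, P. and Watts, D. (2006). Experimental study of inequality and unpredictability in an artificial cultural market. *Science*.

Scieur, D., d'Aspremont, A. and Bach, F. (2016). Regularized nonlinear acceleration. *NeurIPS*.

Shah, V., Blanchet, J. and Johari, R. (2018). Bandit learning with positive externalities. *NeurIPS*.

Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. *J. Math. and Phys.*

Si, N. (2023). Tackling interference induced by data training loops in A/B tests. Preprint.

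Wager, S. and Xu, K. (2021). Experimenting in equilibrium. *Management Science*.

## A Further details and proofs for Section 3

We derive the theorem from three lemmas, which are proved afterwards. Throughout the appendices, $\eta=\varepsilon^{1/s}\ge\varepsilon$.

*Proof of Theorem 3.1.* **Lower bound.** Fix a design with $T<\varepsilon^{-2}e^{\tau(\eta)}$, and let the outcomes be independent fair coins. Take $n=\lceil C_1\varepsilon^{-2}\rceil$, and apply Lemma A.1 to the control that equals $\pi_t$ on $[u_t,u_{t+1})$. For $C_1\ge1$ large enough, $e^*\le\eta/2$ with probability at least $1/2$.

If $T\ge n$, then $\log(T/n)<\tau(\eta)$. The realized path on $[0,\log(T/n)]$ therefore stays farther than $\eta$ from some equilibrium. Hence there is an arm $d$ with
$$\mathbb P\big(|H_t-h_d|>\eta/2\text{ for all }n\le t\le T\big)\ge\frac1{2(K+1)}.$$
This also holds, vacuously, if $T<n$. Lemma A.3 shows that the worst-case risk exceeds $c\varepsilon$.

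**Upper bound.** Choose a path $h(\cdot)$ of duration at most $\tau(\eta)+1$ that is within $\eta$ of $h_{d_0},\dots,h_{d_K}$ at times $v_0\le\dots\le v_K$, where $(d_i)$ lists all arms. Hold arm $d_0$ until $n_0=\lceil\varepsilon^{-2}\rceil$. Since $\beta\ge1/2$, (A.2) gives $\|H_{n_0}-h_{d_0}\|_s\le C\eta$.

Suppose $n_i\ge n_0$ and $\|H_{n_i}-h_{d_i}\|_s\le C\eta$. Run Algorithm 1 for arm $d_i$ from time $n_i$. Its expected error is at most $C\varepsilon$ by Lemma A.2, and (A.1) gives $\|H_{Wn_i}-h(v_i)\|_s\le C\eta$.

Next, follow the control $u\mapsto\pi(v_i+u)$ from time $Wn_i$, as in Lemma A.1, until $n_{i+1}=\lfloor Wn_ie^{v_{i+1}-v_i}\rfloor$. Paths have speed at most $2$, so the rounding costs $O(1/n_0)$. Lemma A.1 and (3.1) give $\|H_{n_{i+1}}-h_{d_{i+1}}\|_s\le C\eta$, which completes the induction. The design uses at most $Wn_K\le W^{K+1}n_0e^{\tau(\eta)+1}$ units. ∎

The first lemma says that after time $n$ the state stays within about $n^{-1/2}$ of a path, however the rules are chosen. Designs with a finite horizon are extended arbitrarily.

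**Lemma A.1 (Tracking).** *Fix $n\ge1$ and let $u_t=\log(t/n)$. Suppose that for each $t\ge n$, the rule $\pi_t$ is the average of a control over $[u_t,u_{t+1})$, and that the control on this interval is $\mathcal F_t$-measurable. Let $h(\cdot)$ be its path from $h(0)=H_n$, and let $e^*=\sup_{t\ge n}|H_t-h(u_t)|$. Then, for every $q\ge1$,*
$$\mathbb E[(e^*)^q\mid\mathcal F_n]\le C_qn^{-q/2}.$$
*In particular, if arm $d$ is held during $[n,t)$, then*
$$|H_t-h_d|\le(n/t)^\lambda|H_n-h_d|+e^*.\tag{A.1}$$
*If arm $d$ is held from time $1$, then*
$$\|H_t-h_d\|_s\le Ct^{-\lambda'},\qquad\lambda'=\min\{\lambda,1/(2s)\}.\tag{A.2}$$

*Proof.* Condition on $\mathcal F_n$. Put $e_t=H_t-h(u_t)$ and $\xi_t=Z_t-g_{\pi_t}(H_t)$. The $\xi_t$ are martingale differences bounded by $2$. The drift is affine in the rule, Lipschitz and bounded, and $u_{t+1}-u_t=1/(t+1)+O(t^{-2})$. Hence
$$e_{t+1}-e_t=\frac{b_{\pi_t}(H_t)-b_{\pi_t}(h(u_t))+\xi_t}{t+1}+O(t^{-2}).$$
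Since $|e_t|\le2$, Assumption 2.1 gives
$$|e_{t+1}|^2\le|e_t|^2+\frac{2\langle e_t,\xi_t\rangle}{t+1}+\frac C{t^2}.$$
The middle terms sum to a martingale with quadratic variation at most $16(e^*)^2/n$. Summing and applying the Burkholder–Davis–Gundy inequality yields
$$\|e^*\|_{2q}^2\le C/n+C_qn^{-1/2}\|e^*\|_{2q}.$$
As $e^*\le2$, this proves the moment bound.

The constant $h_d$ is a path for arm $d$, so (A.1) follows from (3.1). For (A.2), let $r_j=\|H_{2^j}-h_d\|_s$. By (A.1), $r_{j+1}\le2^{-\lambda'}r_j+C2^{-j/2}$. Since $\lambda'<1/2$, the sequence $2^{j\lambda'}r_j$ is bounded. One more use of (A.1) covers the times between powers of two. ∎

Near equilibrium, the block means of the outcomes approximately satisfy a linear recurrence. The next lemma shows that their limit can be recovered without identifying this recurrence.

**Lemma A.2 (Extrapolation).** *Algorithm 1 satisfies*
$$\mathbb E\big[|\hat\mu_d-\mu_d|\mid\mathcal F_n\big]\le C\big(|H_n-h_d|^s+n^{-1/2}\big).$$

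*Proof.* Condition on $\mathcal F_n$ and let $r=|H_n-h_d|\le2$. Let $h(u)=h_d+a(u)$ be the path of arm $d$ from $H_n$, for $0\le u\le\log W$. By (3.1), $|a(u)|\le r$.

*Step 1: reduction to finite dimension.* Since $g_d-h_d$ takes values in $E$, we may project the $G_j$ onto $E$ without affecting Assumption 2.2. Put $J=G_1-I$. For $a,a'\in\mathcal H-h_d$, apply Assumption 2.1 at $h_d+\theta a$ and $h_d+\theta a'$, divide by $\theta^2$, and let $\theta\downarrow0$. Since $s>1$, this gives
$$\langle Jv,v\rangle\le-\lambda|v|^2$$
for $v=a-a'$. The set $\mathcal H-\mathcal H$ is convex and symmetric, so its multiples are dense in $E$. The inequality therefore holds on $E$.

Let $V\subset E$ be spanned by $a(0)$ and the ranges of the $G_j$, and let $P$ be the orthogonal projection onto $V$. Then $\dim V\le p+1$, $J$ maps $V$ into itself, and the eigenvalues of $J|_V$ have real parts at most $-\lambda$.

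The component $(I-P)a$ starts at zero and has derivative $-(I-P)a+O(r^s)$, so it is $O(r^s)$. Consequently $\bar a=Pa$ satisfies
$$\bar a'=J\bar a+\sum_{j=2}^kG_j[\bar a,\dots,\bar a]+O(r^s),\qquad f_d(h(u))=\mu_d+\sum_{j=1}^kF_j[\bar a,\dots,\bar a]+O(r^s).$$

*Step 2: linearization.* Let $m(u)$ be the vector of monomials of degrees $1,\dots,k$ in orthonormal coordinates of $\bar a(u)$. It has at most $M$ entries. Differentiating produces some monomials of degree at least $k+1\ge s$, and these are $O(r^s)$. Thus
$$m'=Am+O(r^s)$$
for a real matrix $A$ with $\|A\|\le C$.

The matrix $A$ is block triangular by degree. Its degree-$j$ diagonal block represents the map $Q\mapsto\langle\nabla Q(a),Ja\rangle$ on homogeneous polynomials of degree $j$. Triangularizing $J|_V$ over $\mathbb C$ shows that the eigenvalues of this block are sums of $j$ eigenvalues of $J|_V$. All eigenvalues of $B=e^{A\log2}$ therefore have modulus at most $2^{-\lambda}$. By variation of constants, there is a vector $w$ with
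$$f_d(h(u))=\mu_d+w^\top e^{uA}m(0)+O(r^s),\qquad0\le u\le\log W.$$

*Step 3: block means.* The block mean $y_j$ differs from $\int_1^2f_d(h(j\log2+\log v))\,dv$ by three terms: an average of at least $n$ bounded martingale differences, a term bounded by $Le^*$, and a Riemann sum error $O(1/n)$. Put $\tilde m=\int_1^2e^{A\log v}m(0)\,dv$ and
$$\Delta=\max_{0\le j\le2M}|y_j-\mu_d-w^\top B^j\tilde m|.$$
Lemma A.1 and Step 2 give $\mathbb E\Delta\le C(r^s+n^{-1/2})$.

*Step 4: the linear program.* Let $\chi$ be the characteristic polynomial of $B$. Let $q^*$ be the coefficient vector of $\chi/\chi(1)$, padded with zeros to length $M+1$. The bound on the roots gives $\sum_j|q_j^*|\le\Lambda$, so $q^*$ is feasible. By the Cayley–Hamilton theorem,
$$\max_{0\le i\le M}\Big|\sum_jq_j^*y_{i+j}-\mu_d\Big|\le\Lambda\Delta.$$
The optimizer $(\hat q,\hat\mu_d)$ satisfies the same bound. Now consider $S=\sum_{i,j}q_i^*\hat q_jy_{i+j}$. Summing over $i$ first gives $|S-\mu_d|\le\Lambda^2\Delta$. Summing over $j$ first gives $|S-\hat\mu_d|\le\Lambda^2\Delta$. Hence $|\hat\mu_d-\mu_d|\le2\Lambda^2\Delta$. ∎

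The last lemma says that an accurate experiment must visit every equilibrium late.

**Lemma A.3 (Late visits are necessary).** *Fix dynamics satisfying the assumptions, and fix a design. Let $P_0$ be the system whose outcomes are independent fair coins. Suppose that for some arm $d$, time $n\ge1$ and radius $r\in(0,1]$, the event*
$$\mathcal A=\{|H_t-h_d|>r\text{ for all }n\le t\le T\}$$
*has $P_0(\mathcal A)\ge\alpha$. Then every estimator has risk at least $c\alpha^2\min\{r^s,n^{-1/2}\}$ on some system with these dynamics that satisfies the assumptions.*

*Proof.* Fix a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put $\Delta=\min\{c_0r^s,\alpha/\sqrt{8n}\}$. Under an alternative $P_1$, let $Y_t$ be Bernoulli, conditionally independent of $Z_t$, with mean
$$\tfrac12+\Delta\,\mathbf 1\{D_t=d\}\,\phi(|H_t-h_d|/r).$$
Then $f_d$ is $c_0\|\phi'\|_\infty$-Lipschitz, and $|f_d(h_d+a)-f_d(h_d)|\le2^sc_0|a|^s$. So for small $c_0$, Assumption 2.2 holds with $F_j=0$. The estimands under $P_0$ and $P_1$ differ by $\Delta$ in maximum norm.

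On $\mathcal A$, the likelihood ratio of the full data equals the likelihood ratio $\ell$ of the data before time $n$. Those data have Kullback–Leibler divergence at most $4n\Delta^2$. Pinsker's inequality gives $\mathbb E_0(1-\ell)_+\le\sqrt{2n}\,\Delta\le\alpha/2$. The sum of the two risks is therefore at least
$$\Delta\int\min(dP_0,dP_1)\ge\Delta\,\mathbb E_0[\mathbf 1_{\mathcal A}\min(1,\ell)]\ge\Delta\alpha/2.\qquad∎$$

## B Further details and proofs for Section 4

*Proof of Theorem 4.1.* Rescaling $\varepsilon$ by a constant changes $\Phi(\varepsilon)$ by at most a constant factor. It therefore suffices to prove the bounds for risks $C\varepsilon$ and $c\varepsilon$. Note also that $(1+\delta/\eta)^{1/\lambda}\asymp(1+\delta^s/\varepsilon)^{1/\beta}$.

**Upper bound.** Since $s\lambda'=\min\{\beta,1/2\}$, (A.2) gives $\|H_{n_0}-h_0\|_s\le C\eta$. If $\|H_{n_d}-h_d\|_s\le C\eta$, two applications of (A.1) give
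$$\|H_{n_{d+1}}-h_{d+1}\|_s\le R^{-\lambda}(\delta+C\eta)+C\varepsilon\le C\eta.$$
Lemma A.2 then bounds the risk by $C\varepsilon$. The design uses at most $W^{K+1}R^Kn_0\le C\Phi(\varepsilon)$ units.

**Lower bound.** Let $\mathcal H$ be the unit ball of $\mathbb R^{p_0}$. Let $v_0,\dots,v_K$ be equally spaced unit vectors in a plane, or opposite unit vectors on a line if $K=1$. Set
$$h_d=\tfrac\delta2v_d,\qquad Z_t=\lambda h_{D_t}+(1-\lambda)H_t.$$
Then $b_d(h)=\lambda(h_d-h)$, and the dynamics satisfy both assumptions. If $\beta<1/2$, let $H_1$ be a unit vector orthogonal to all the $v_d$. Otherwise let $H_1=0$. Bernoulli's inequality gives
$$\prod_{i=t}^{t'-1}\Big(1-\frac\lambda{i+1}\Big)\ge(t/t')^\lambda.\tag{B.1}$$

Fix $d$ and put $\sigma_t=\langle h_d-H_t,v_d\rangle$. Since $\langle h_d-h_{d'},v_d\rangle\ge0$ for every $d'$, any assignment gives $\sigma_{t+1}\ge(1-\lambda/(t+1))\sigma_t$.

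Suppose the state is within $\eta$ of $h_{d'}$ at time $t$, where $d'\ne d$, and within $\eta$ of $h_d$ at time $t'\ge t$. Then $\sigma_t\ge c_K\delta-\eta$ and $\sigma_{t'}\le\eta$, where $c_K=(1-\cos\frac{2\pi}{K+1})/2$. By (B.1),
$$t'/t\ge\max\{1,\,c_K\delta/(2\eta)\}^{1/\lambda}\ge c(1+\delta/\eta)^{1/\lambda}.$$
If $\beta<1/2$, the component of $H_t$ along $H_1$ is at least $t^{-\lambda}$, again by (B.1). In that case the state is not within $\eta$ of any equilibrium before time $\eta^{-1/\lambda}=\varepsilon^{-1/\beta}$.

Let $n=\lceil\varepsilon^{-2}\rceil$. We conclude that coming within $\eta$ of all $K+1$ equilibria during $[n,T]$ requires $T\ge c\Phi(\varepsilon)$. For smaller $T$, some equilibrium is missed with probability at least $1/(K+1)$. Lemma A.3 then shows that the worst-case risk exceeds $c\varepsilon$. ∎

*Proof of Proposition 4.2.* Fix an arm $d$ and apply Lemma A.1 conditionally from time $t_0\ge\varepsilon^{-2}$. If the arm were held forever, (A.1) would give $H_t\to h_d$ almost surely, so the wait ends. Write $r_t=|h(u_t)-h_d|$. By (3.1),
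$$(1-2^{-\underline\lambda})r_t-2e^*\le|H_{2t}-H_t|\le2r_t+2e^*.$$
The left inequality gives $|H_{2t}-h_d|\le C(\eta+e^*)$ when the wait ends. Lemma A.2, applied conditionally at this stopping time, bounds the expected error by $C\varepsilon$.

Since $s>1$, the event $e^*\le\eta/4$ has probability tending to one. On this event, the right inequality and (3.1) show that the arm is finished by time
$$Ct_0\big(1+|H_{t_0}-h_d|/\eta\big)^{1/\lambda}.$$
For $d=0$, this is $O_P(\varepsilon^{-\max\{2,1/\beta\}})$ by (A.2). For $d\ge1$, the bound for the previous arm and (A.1) give $|H_{t_0}-h_d|\le\delta+O_P(\eta)$. Multiplying over the arms proves the claim. ∎

*Proof of Proposition 4.3.* Take $\mathcal H=[0,1]$, $H_1=0$ and $Z_t=\delta D_t$, so that $h_d=\delta d$. These dynamics satisfy the assumptions. On the stated event, $H_t\le(1-\zeta)\delta$ for all $t\le T$. Apply Lemma A.3 with $d=1$, $n=1$ and $r=\zeta\delta/2$. ∎

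*Proof of Proposition 4.4.* Work in the unit ball of $\mathbb R^p$, with standard basis $\mathbf e_1,\dots,\mathbf e_p$. Let $S\mathbf e_j=\mathbf e_{j+1}$ for $j<p$, and $S\mathbf e_p=0$. Take $H_1=0$ and
$$Z_t=\lambda D_t\mathbf e_1+(1-\lambda)SH_t.$$
These dynamics satisfy the assumptions. Here $h_0=0$, and the last coordinate of $h_1$ is $\lambda(1-\lambda)^{p-1}$.

The coordinates of the state are nonnegative and satisfy $H_{t+1}^{(j)}\le H_t^{(j)}+H_t^{(j-1)}/(t+1)$, with the convention $H_t^{(0)}=1$. By induction, $H_t^{(j)}$ is at most the $j$-th elementary symmetric polynomial in $1/2,\dots,1/t$. So under every design, for $t\le T$,
$$H_t^{(p)}\le\frac{(\log T)^p}{p!}\le(e/4)^p\le T^{-3/2}.$$

Let the outcomes be Bernoulli with mean $1/2$ in one system and $(1+H_t^{(p)})/2$ in the other. Coupling the two systems step by step bounds their total variation distance by $T^{-1/2}/2\le1/2$. Their GATEs differ by $\lambda(1-\lambda)^{p-1}/2$. One of the two risks is therefore at least $\lambda(1-\lambda)^{p-1}/8$. Since $p-1\le4\log T$, the claim follows. ∎

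## C Further details and proofs for Section 5

*Proof of Theorem 5.2.* We construct, for a constant integer $R$ and all large $n$, a procedure that uses units $[n,Rn)$ to estimate a given $\mu_d$ with expected error at most $Cn^{-1/2}$, from any starting state. Applying it to the arms in turn, beginning at $n=\lfloor T/R^{K+1}\rfloor$, proves the theorem. Small $T$ is covered by enlarging $C$. Constants in this proof depend only on $(K,\lambda,L,\kappa)$.

Put $\gamma=\min\{\lambda/L^2,\kappa/32\}$ and $\bar r=\kappa/16$. Choose $\theta\in(0,\gamma]$ so that
$$\rho:=(1-\gamma\lambda)^{1/2}+\gamma L(L+1)\theta<1.$$
Let $J=\lceil\log n/\log(1/\rho)\rceil$ and $m_j=\lfloor\theta n/(J+1-j)^2\rfloor$ for $j=1,\dots,J$.

First hold arm $d$ until time $R_0n$, where $R_0$ is an integer with $2R_0^{-\lambda}\le\bar r/4$. Then run the $J$ stages described below. Write $a_j$ for the state at the start of stage $j$, $a_{J+1}$ for the final state, and $r_j=|a_j-h_d|$. By (A.1), $\mathbb P(r_1>\bar r/2)\le C/n$.

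*Measuring.* Suppose stage $j$ starts at time $t$. Assign arm $d$ to $m_j$ units, and let $\bar Z$ be their mean contribution. At time $t'=t+m_j$, the state is $a'=a_j+(m_j/t')(\bar Z-a_j)$. Define the target
$$y=a_j+\gamma(\bar Z-a_j).$$

During this batch, the path from $a_j$ has speed at most $Lr_j$ and runs for logarithmic time at most $\theta$. The function $g_d$ is $(L+1)$-Lipschitz. Lemma A.1 and the orthogonality of martingale differences therefore give
$$|\bar Z-a_j-b_d(a_j)|\le L(L+1)\theta r_j+\nu_j',\qquad\mathbb E[(\nu_j')^2\mid\mathcal F_t]\le C/m_j,$$
for a nonnegative random variable $\nu_j'$. Using the contraction noted after Assumption 2.1, and $m_j/t'\le\gamma$, we obtain
$$|y-h_d|\le\rho r_j+\nu_j',\qquad|y-a'|\le C(r_j+\nu_j').\tag{C.1}$$

*Steering.* If $y=a'$, the stage ends. Otherwise put
$$\ell=\lceil4t'|y-a'|/\kappa\rceil,\qquad w=y+(t'/\ell)(y-a').$$
Then $|w-y|\le\kappa/4$. Also $\ell\le2t'$, because $|y-a'|\le2\gamma$. Let $S_i=\sum_{t'\le t''<t'+i}(Z_{t''}-w)$, which lies in $E$. For $0\le i<\ell$, give unit $t'+i$ the rule $\pi_{d,v}$ with $v=-S_i/|S_i|$, using any rule when $S_i=0$. The state is
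$$H_{t'+i}=\frac{t'a'+iw}{t'+i}+\frac{S_i}{t'+i}.$$
The first term lies on the segment from $a'$ to $y$, and it equals $y$ when $i=\ell$.

Suppose $r_j\le\bar r$. This segment then lies within $\bar r+2\gamma\le\kappa/8$ of $h_d$. As long as $|S_i|\le\kappa t'/8$, the state is within $\kappa/4$ of $h_d$, and hence within $\kappa$ of $w$. Assumption 5.1 gives
$$\mathbb E[\langle Z_{t'+i}-w,v\rangle\mid\mathcal F_{t'+i}]\ge\kappa-|H_{t'+i}-w|\ge0.$$
Since $|Z_{t'+i}-w|\le3$, the process $|S_i|^2-9i$ is a supermartingale when stopped at the first time $|S_i|>\kappa t'/8$. The stopped value of $|S_i|^2$ thus has mean at most $9\ell$, and the threshold is crossed with probability at most $C/t'$. As states are bounded, $\nu_j''=|a_{j+1}-y|$ satisfies
$$\mathbb E\big[(\nu_j'')^2\,\mathbf 1\{r_j\le\bar r\}\big]\le C/n.$$

*Combining the stages.* Let $\nu_j=(\nu_j'+\nu_j'')\mathbf 1\{r_j\le\bar r\}$, so that $\|\nu_j\|_2\le C(J+1-j)n^{-1/2}$. Define
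$$\mathcal E=\Big\{r_1\le\bar r/2,\ \ \sum_j\nu_j\le\bar r/2\Big\}.$$
The inequalities of Minkowski and Markov give $\mathbb P(\mathcal E^c)\le CJ^4/n\le Cn^{-1/2}$.

On $\mathcal E$, induction using (C.1) shows that $r_j\le\bar r$ and $r_{j+1}\le\rho r_j+\nu_j$ for all $j$. In particular, $\sum_jr_j\le C$. The total logarithmic time used is then at most
$$\log R_0+\sum_{j=1}^J\big(m_j/n+C(r_j+\nu_j)+1/n\big)\le C.$$
So for a large enough even $R$, the stages end by time $Rn/2$ on $\mathcal E$. If they have not ended by then, we abandon them, which changes nothing on $\mathcal E$. Moreover,
$$\mathbb E[r_{J+1}\mathbf 1_{\mathcal E}]\le\rho^J+Cn^{-1/2}\sum_{j=1}^J\rho^{J-j}(J+1-j)\le Cn^{-1/2}.$$

After the stages, hold arm $d$ until time $Rn$, and report the mean outcome over $[Rn/2,Rn)$. Apply (A.1) conditionally from the end of the stages. On $\mathcal E$, the error is at most $L(r_{J+1}+e^*)$ plus the absolute value of an average of $Rn/2$ bounded martingale differences. Off $\mathcal E$, it is at most $1$. The expected error is therefore at most $Cn^{-1/2}$. ∎

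*Proof of Corollary 5.3.* Every rule satisfies $b_0\le b_\pi\le b_1$, and $b_0<0<b_1$ on $(h_0,h_1)$. The fastest tour therefore either goes up under arm $1$ or goes down under arm $0$. For small $\eta$,
$$\tau(\eta)=\min_{d\in\{0,1\}}\int_{h_0+\eta}^{h_1-\eta}\frac{dh}{|b_d(h)|}.$$
Assumptions 2.1 and 2.2 give $\lambda_d\ge\lambda$ and
$$\frac1{|b_d(h)|}=\frac1{\lambda_d|h-h_d|}+O\big(|h-h_d|^{\min\{s,2\}-2}\big).$$
The remainder is integrable because $s>1$. Hence $\tau(\eta)=\log(1/\eta)/\max\{\lambda_0,\lambda_1\}+O(1)$, with a constant depending on the dynamics. Theorem 3.1 now gives the result. ∎
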